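\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf Convergent Nonlinear Distributional\\ Gradient Temporal-Difference Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an off-policy distributional control algorithm that converges with nonlinear function approximation and keeps the exact greedy Bellman equation. \citet{qu} proposed distributional Greedy-GQ for this task and left its convergence open. We first show that it can fail even with a lookup table, for every discount factor, every number of atoms $m\ge3$ and every positive weight on its gradient correction. We then replace its discontinuous objective by a Lipschitz one, whose zeros are exactly the solutions of the projected distributional Bellman optimality equation with randomized tie-breaking. In the resulting algorithm, distributional Dual-GQ, the auxiliary weights choose the action to back up. Each step uses one transition and has cost linear in the number of parameters. We prove almost-sure convergence to the critical set for smooth neural networks, with no assumption on Gram matrices or on uniqueness of the optimal policy. Convergence is to a global solution for over-parameterized networks with a linear output layer, and for linear features under a nonsingularity condition. Softmax tables reach any prescribed accuracy from every initialization.
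\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent looks for a policy with the largest expected return. Value-based methods do so by solving the Bellman optimality equation
$$Q(s,a)=\E\big[r+\gamma\max_{a'}Q(s',a')\big]$$
from sampled transitions. Temporal-difference (TD) updates can diverge when the data are off-policy or the approximator is nonlinear. Gradient TD methods avoid this by descending the mean squared projected Bellman error (MSPBE) with the help of auxiliary weights \citep{sutton,maei09}. Their control version is Greedy-GQ, which \citet{maei10} analysed for linear features. Later guarantees often smooth the maximum \citep{dai,wang}, while \citet{lee} study the stationary points of the nonsmooth Bellman residual.

Distributional RL learns the law of the return \citep{bellemare17}. For control with a lookup table, \citet{rowland} proved convergence of mixture updates when the optimal policy is unique. In that case the means follow ordinary Q-learning, a property that is lost under nonlinear approximation \citep{lyle}. \citet{kastner} proved convergence of a preconditioned KL update, and \citet{achab} proposed a simpler framework that keeps only one step of randomness. With function approximation, the guarantees of \citet{bellemare19} and \citet{peng} concern the evaluation of a fixed policy with linear features.

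The closest work is that of \citet{qu}. They defined a distributional MSPBE (D-MSPBE) from the Cram\'er distance and proved convergence of nonlinear distributional GTD2 and TDC for policy evaluation. For control they proposed distributional Greedy-GQ. They suggested that the argument of \citet{maei10} might carry over for linear features, and left both the linear and the nonlinear case open.

Distributional control has an obstacle that scalar control does not. When two actions tie, their means agree but their distributions need not. The target therefore jumps when the greedy action changes, as \citet{bellemare17} observed, and the D-MSPBE is discontinuous. Following its gradient between jumps does not make it decrease. Smoothing the policy removes the jumps but changes the solution.

\mbox{\textbf{Contributions}:} We settle the question for the original algorithm and construct one that has the desired guarantee.
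\begin{itemize}
\item Distributional Greedy-GQ can fail to converge with one-hot features on a two-state problem with a unique optimal policy (Theorem~\ref{thm:fail}). The gradient correction causes the failure.
\item We introduce the \emph{relaxed D-MSPBE}, a Lipschitz objective that vanishes exactly at solutions of the greedy equation (Proposition~\ref{prop:zero}), and a single-sample algorithm for it.
\item The algorithm converges almost surely to the critical set, off-policy and with smooth networks (Theorem~\ref{thm:conv}). To our knowledge this is the first such guarantee for incremental distributional control with the exact greedy policy.
\item The objective is nonconvex, but all its critical points are solutions for over-parameterized networks with a linear output layer and for nonsingular linear features (Theorem~\ref{thm:global}). For softmax tables we bound the limiting error independently of the action gaps (Theorem~\ref{thm:softmax}).
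\end{itemize}

\section{Problem setting and preliminaries}

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$ and set of state-action pairs $\mathcal X$. A transition is $\omega=(x,r,s')$ with $x\in\mathcal X$. It takes finitely many values, and $s'$ may be terminal. Put $\gamma_\omega=0$ if $s'$ is terminal and $\gamma_\omega=\gamma$ otherwise. Rewards satisfy $0\le r\le1-\gamma_\omega$, so returns lie in $[0,1]$. A terminal state has one dummy action, at which all functions are taken to be zero. The optimal value function is $Q^*$.

\begin{assumption}\label{as:data}
The transitions $\omega_t$ are i.i.d. The pair $x_t$ has an arbitrary law $d$ with $d_{\min}=\min_xd(x)>0$, and $(r_t,s_t')$ is drawn from the MDP. The step sizes are $\alpha_t=\bar\alpha(t+t_0)^{-p}$ and $\beta_t=\bar\beta(t+t_0)^{-q}$, where $\frac12<q<p\le1$ and $\bar\alpha,\bar\beta,t_0>0$.
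\end{assumption}

\subsection{Distributional Bellman equation and Cram\'er distance}

Take $m=n+1\ge2$ atoms $z_j=(j-1)/n$ and cells $I_j=[z_j,z_{j+1}]$. We identify a signed distribution of unit mass on the atoms with the vector $f\in\R^n$ of its cumulative values at $z_1,\dots,z_n$. With $\ip fg=\frac1n\sum_jf_jg_j$, the Cram\'er distance is $\|f-g\|^2$. The vector $\e=(-1,\dots,-1)$ has norm one, and the mean of $f$ is $1+\ip\e f$. We call $f^\perp=f-\ip\e f\e$ the \emph{shape} of $f$.

The categorical projection replaces a distribution function by its cell averages \citep{rowland}. If $Z$ has vector $f$, the projected law of $r+\gamma_\omega Z$ therefore has vector $c_\omega+B_\omega f$, where
$$(c_\omega)_j=n\,|I_j\cap[r+\gamma_\omega,1]|,\qquad (B_\omega)_{jk}=n\,|I_j\cap(r+\gamma_\omega I_k)|.$$
Its mean is $r+\gamma_\omega\E Z$. The rows of $B_\omega$ sum to at most one and its columns sum to $\gamma_\omega$. Hence
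\begin{equation}\label{eq:B}
\|B_\omega\|\le\sqrt\gamma,\qquad B_\omega^T\e=\gamma_\omega\e .
\end{equation}

A \emph{table} is a map $F:\mathcal X\to\R^n$, and $\ip FG_D=\sum_xd(x)\ip{F(x)}{G(x)}$. A \emph{backup rule} $\pi$ assigns to each transition $\omega$ a law $\pi(\cdot|\omega)$ on the actions at $s'$. In other words, it is a policy that may remember the last transition. Write $\E_\pi$ for expectation over $\omega$ and $a'\sim\pi(\cdot|\omega)$, and set
$$\T^\pi F=\bar c+P^\pi F,\qquad \bar c(x)=\E[c_\omega|x],\qquad (P^\pi F)(x)=\E_\pi[B_\omega F(s',a')|x].$$
By \eqref{eq:B}, $\T^\pi$ is a $\sqrt\gamma$-contraction in $\max_x\|F(x)\|$. Its fixed point $F^\pi$ is the categorical value distribution of $\pi$, and has mean $Q^\pi$. We call $\pi$ optimal if it uses only optimal actions.

\subsection{Projected optimality equation}

Let $F_\theta$ be a table with parameter $\theta\in\R^k$, and let $Q_\theta$ be its mean. Write $\Phi_\theta=\partial F_\theta/\partial\theta$, and let $\Pi_\theta$ be the $D$-orthogonal projection onto the tangent space $E_\theta=\{\Phi_\theta w:w\in\R^k\}$. The gap of an action is
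$$\Delta_\theta(s',a)=\max_bQ_\theta(s',b)-Q_\theta(s',a)\ge0,$$
and $\pi$ is \emph{greedy} at $\theta$ if $\E_\pi\Delta_\theta=0$.

\begin{definition}\label{def:sol}
A parameter $\theta$ is a \emph{solution} if $\Pi_\theta(\T^\pi F_\theta-F_\theta)=0$ for some $\pi$ that is greedy at $\theta$.
\end{definition}

Randomization and memory are used here only to break ties. If $E_\theta$ is the space of all tables, a solution satisfies $F_\theta=\T^\pi F_\theta$. Taking means gives $Q_\theta=Q^*$, so $F_\theta=F^\pi$ with $\pi$ optimal.

\section{Distributional Greedy-GQ}

\citet{qu} derive their control algorithm from $\|\Pi_\theta(\T^{\pi_\theta}F_\theta-F_\theta)\|_D^2$, where $\pi_\theta$ is a greedy policy. With one-hot features, both $F$ and the auxiliary weights $w$ are tables. Using the categorical projection, their Algorithm~3 takes a greedy action $a^*$ at $s'$, forms $\delta=c_\omega+B_\omega F(s',a^*)-F(x)$, and applies the simultaneous increments
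\begin{equation}\label{eq:gq}
w(x)\mathrel{+}=\beta_t(\delta-w(x)),\qquad F(x)\mathrel{+}=\alpha_t\delta,\qquad F(s',a^*)\mathrel{-}=\alpha_t\eta B_\omega^Tw(x).
\end{equation}
The weight $\eta\in[0,1]$ controls the gradient correction. For $\eta=0$ the means follow Q-learning and converge. Every other value of $\eta$ can fail.

\begin{theorem}\label{thm:fail}
Let $m\ge3$, $\gamma\in(0,1)$ and $\eta\in(0,1]$. There are an MDP with two nonterminal states and a unique optimal policy, a law $d$, and a nonempty open set of initial values $(F,w)$ with the following property. Under Assumption~\ref{as:data}, with probability tending to one as $t_0\to\infty$, the means produced by \eqref{eq:gq} do not converge, and each of two suboptimal actions is the unique greedy action infinitely often.
\end{theorem}

The proof is in Appendix~\ref{app:fail}. A change of greedy action changes the shape of the target. The operator $B_\omega$ never turns shape into mean, but its transpose does. The resulting transient in the means causes the next change of action.

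\section{Nonlinear distributional gradient control}

\subsection{Relaxed D-MSPBE}

We allow any action to be backed up and minimize over the choice. A nongreedy action has its target lifted to the greedy mean, and the choice pays the square of its average gap. The lifted temporal distribution difference is
$$\delta_\theta(\omega,a)=c_\omega+B_\omega F_\theta(s',a)+\gamma\Delta_\theta(s',a)\e-F_\theta(x),\qquad \bar\delta^\pi_\theta(x)=\E_\pi[\delta_\theta(\omega,a')|x].$$
Whatever the action $a$, its mean component is the Q-learning error:
\begin{equation}\label{eq:lift}
\ip\e{\delta_\theta(\omega,a)}=r+\gamma_\omega\max_bQ_\theta(s',b)-Q_\theta(x).
\end{equation}

Fix $\lambda\in(0,1]$ and put $Hf=\ip\e f\e+\lambda^{-2}f^\perp$. The choice $\lambda=1$, $H=I$ suffices everywhere except in Theorem~\ref{thm:softmax}. Let $\V\subset\R^k\times\R$ be the closed ball of radius $\rho>0$ about zero. For $v=(w,\nu)$ and $Y=\Phi_\theta w$, define
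$$\ell(\theta,v;\omega,a)=\ip{Y(x)}{\delta_\theta(\omega,a)}-\tfrac12\ip{Y(x)}{HY(x)}+\nu\Delta_\theta(s',a)-\frac{\nu^2}{2\lambda},$$
and $L(\theta,v,\pi)=\E_\pi\ell(\theta,v;\omega,a')$.

\noindent\textbf{Relaxed D-MSPBE:}
\begin{equation}\label{eq:J}
J(\theta)=\min_\pi\max_{v\in\V}L(\theta,v,\pi)=\max_{v\in\V}\min_\pi L(\theta,v,\pi).
\end{equation}
The two expressions agree by the minimax theorem, since $L$ is affine in $\pi$ and concave in $v$. When $\lambda=1$ and the ball is not binding,
$$J(\theta)=\min_\pi\Big\{\tfrac12\|\Pi_\theta\bar\delta^\pi_\theta\|_D^2+\tfrac12(\E_\pi\Delta_\theta)^2\Big\}.$$

\begin{proposition}\label{prop:zero}
If $F_\theta$ is twice continuously differentiable, then $J$ is nonnegative and locally Lipschitz. For every $\lambda$ and $\rho$, $J(\theta)=0$ if and only if $\theta$ is a solution.
\end{proposition}

The short proof is in Appendix~\ref{app:conv}.

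\subsection{Distributional Dual-GQ}

In the second form of \eqref{eq:J}, the minimum over $\pi$ separates over transitions. Thus $\pi$ never has to be stored, and we obtain Algorithm~\ref{alg}. There $\Gamma$ denotes Euclidean projection, $\Theta$ is a compact convex set, and ties are broken in a fixed order.

\begin{algorithm}[h]
\caption{Distributional Dual-GQ}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} step sizes $\alpha_t,\beta_t$, initial values $\theta_0\in\Theta$ and $v_0=(w_0,\nu_0)\in\V$.
\FOR{$t=0,1,\dots$}
\STATE Observe $\omega=(x,r,s')$. Evaluate $F,Q,\Delta,\Phi$ at $\theta_t$ and put $Y=\Phi(x)w_t$.
\STATE Choose $b\in\arg\max_{b'}Q(s',b')$ and
$$a\in\arg\min_{a'}\big\{\ip Y{B_\omega F(s',a')}+(\nu_t+\gamma\ip\e Y)\Delta(s',a')\big\}.$$
\STATE Put $\delta=\delta_{\theta_t}(\omega,a)$ and $h_t=\frac1n\sum_j(\delta-HY)_j\nabla^2F(x)_j\,w_t$. Update
\begin{align*}
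v_{t+1}&=\Gamma_\V\Big[v_t+\beta_t\Big(\tfrac1n\Phi(x)^T(\delta-HY),\ \Delta(s',a)-\nu_t/\lambda\Big)\Big],\\
\theta_{t+1}&=\Gamma_\Theta\Big[\theta_t+\alpha_t\Big\{\tfrac1n\big(\Phi(x)-B_\omega\Phi(s',a)\big)^TY-h_t\\
&\hspace{7em}-(\nu_t+\gamma\ip\e Y)\big(\nabla Q(s',b)-\nabla Q(s',a)\big)\Big\}\Big].
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three features of the algorithm deserve comment.

(1). The action $a$ minimizes $\ell$. The updates are an ascent step on $\ell$ in $v$ and a descent step in $\theta$, with the maximum differentiated through $b$. If $a=b$ and $\lambda=1$, they take the form of distributional GTD2. The saddle-point view of gradient TD is due to \citet{liu}, among others. The new ingredients are the lift, the squared gap and the choice of $a$.

(2). Besides the forward passes that a greedy step already needs, the update uses a fixed number of Jacobian-vector and Hessian-vector products. Their cost is linear in the size of the network \citep{pearlmutter}. The matrix $B_\omega$ has $O(m)$ nonzero entries.

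(3). The ball $\V$ keeps $J$ Lipschitz where the rank of $\Phi_\theta$ changes. We therefore do not need the nonsingular Gram matrix of \citet{maei09} and \citet{qu}, which is impossible once there are more parameters than table entries.

\section{Convergence analysis}

\begin{assumption}\label{as:net}
The set $\Theta$ is compact and convex, and $F_\theta$ is twice continuously differentiable near $\Theta$. Both are definable in one o-minimal structure.
\end{assumption}

This holds when $\Theta$ is a product of balls or polytopes and the network is built from affine maps, sigmoid, tanh, softplus and softmax units \citep{wilkie}.

For a policy $\sigma(\cdot|s')$, let $g(\theta,v,\pi,\sigma)$ be the $\theta$-gradient of $L$ after $\max_bQ_\theta(s',b)$ is replaced by $\sum_b\sigma(b|s')Q_\theta(s',b)$. It is continuous, and jointly affine in $(\pi,\sigma)$. Define
$$\D(\theta)=\operatorname{conv}\{g(\theta,v,\pi,\sigma):\ (v,\pi)\text{ is a saddle point of \eqref{eq:J}},\ \sigma\text{ is greedy at }\theta\}.$$
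Lemma~\ref{lem:chain} shows that $\D$ obeys the chain rule for $J$, so it is a conservative gradient in the sense of \citet{bolte}. With $N_\Theta$ the normal cone, the critical set is
$$K=\{\theta\in\Theta:0\in\D(\theta)+N_\Theta(\theta)\}.$$

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:data} and~\ref{as:net}, the set $J(K)$ is finite. From every initialization of Algorithm~\ref{alg}, with probability one, $\operatorname{dist}(\theta_t,K)\to0$ and $J(\theta_t)$ converges to an element of $J(K)$.
\end{theorem}

We next ask when critical points are solutions. Call $\V$ \emph{large} if it contains an unconstrained maximizer of $L(\theta,\cdot,\pi)$ for all $\theta\in\Theta$ and all $\pi$. In the next two theorems $\Phi_\theta$ has constant rank on $\Theta$. Its pseudoinverse is then bounded, so $\V$ is large for all sufficiently large $\rho$.

\begin{theorem}\label{thm:global}
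Let Assumptions~\ref{as:data} and~\ref{as:net} hold with $\theta=(W,u)$, $F_\theta(x)=W\psi_u(x)$ and $\Theta=\{\|W\|_{\rm F}\le R\}\times\mathcal U$. Assume one of the following.
\begin{itemize}
\item[(i)] For every $u\in\mathcal U$, the vectors $\psi_u(x)$, $x\in\mathcal X$, are linearly independent.
\item[(ii)] The features do not depend on $u$, and $\Pi_\theta(I-P^\pi)$ is invertible on $E_\theta$ for every backup rule $\pi$.
\end{itemize}
There is $R_0$ such that, if $R\ge R_0$ and $\V$ is large, every point of $K$ is a solution. Hence $J(\theta_t)\to0$ almost surely from every initialization. In case (i), almost surely,
$$Q_{\theta_t}\to Q^*\qquad\text{and}\qquad\operatorname{dist}\big(F_{\theta_t},\{F^\pi:\pi\text{ optimal}\}\big)\to0.$$
\end{theorem}

Case (i) allows all layers to be trained, but needs a last hidden layer of width at least $|\mathcal X|$. It includes the example of Theorem~\ref{thm:fail}. Case (ii) allows few features. By \eqref{eq:B} it holds if $\gamma\E_\pi[\psi(s',a')\psi(s',a')^T]\prec\E[\psi(x)\psi(x)^T]$ for all $\pi$, which is a Cram\'er analogue of the condition of \citet{melo}.

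A softmax with bounded logits cannot represent a zero probability, so exact convergence is impossible in general. The error can still be made arbitrarily small.

\begin{theorem}\label{thm:softmax}
Give each pair its own softmax distribution, with last logit zero, and let $\Theta$ require any two logits of a pair to differ by at most $R$. Suppose that Assumption~\ref{as:data} holds and $\V$ is large. Almost surely, for every limit point $\theta$ of Algorithm~\ref{alg} there is a backup rule $\pi$ with
$$\|Q_\theta-Q^*\|_\infty+\|Q^\pi-Q^*\|_\infty+\max_x\|F_\theta(x)-F^\pi(x)\|^2\le C\big(\sqrt\lambda+m\exp(-R)\big).$$
The constant $C$ depends only on $\gamma$ and $d_{\min}$.
\end{theorem}

Appendices~\ref{app:conv}--\ref{app:softmax} contain the proofs.

\section{Conclusion and future work}

The gradient correction of Greedy-GQ does not transfer directly to value distributions, and it can destabilize a method that would otherwise converge. Letting the auxiliary weights choose the backup action restores a descent principle without changing the equation being solved.

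Our guarantees are asymptotic and assume independent transitions. For a general network they give criticality, and a solution need not exist. Finite-sample bounds, Markovian data and ReLU networks remain to be studied, as does the empirical behaviour of the algorithm.

\begin{thebibliography}{99}\small
\bibitem[Achab et~al.(2023)]{achab} M.~Achab, R.~Alami, Y.~A. Dahou Djilali, K.~Fedyanin and E.~Moulines. One-step distributional reinforcement learning. \emph{TMLR}, 2023.
\bibitem[Andronov et~al.(1966)]{andronov} A.~Andronov, A.~Vitt and S.~Khaikin. \emph{Theory of Oscillators}. Pergamon, 1966.
\bibitem[Bellemare et~al.(2017)]{bellemare17} M.~G. Bellemare, W.~Dabney and R.~Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem[Bellemare et~al.(2019)]{bellemare19} M.~G. Bellemare, N.~Le Roux, P.~S. Castro and S.~Moitra. Distributional reinforcement learning with linear function approximation. \emph{AISTATS}, 2019.
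\bibitem[Bena\"im et~al.(2005)]{benaim} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 2005.
\bibitem[Bolte and Pauwels(2021)]{bolte} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 2021.
\bibitem[Dai et~al.(2018)]{dai} B.~Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. \emph{ICML}, 2018.
\bibitem[Davis et~al.(2020)]{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
\bibitem[Freund and Schapire(1999)]{freund} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 1999.
\bibitem[Kastner et~al.(2025)]{kastner} T.~Kastner, M.~Rowland, Y.~Tang, M.~Erdogdu and A.~Farahmand. Categorical distributional reinforcement learning with Kullback-Leibler divergence: Convergence and asymptotics. \emph{ICML}, 2025.
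\bibitem[Lee and Yang(2026)]{lee} D.~Lee and H.~Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.
\bibitem[Liu et~al.(2015)]{liu} B.~Liu, J.~Liu, M.~Ghavamzadeh, S.~Mahadevan and M.~Petrik. Finite-sample analysis of proximal gradient TD algorithms. \emph{UAI}, 2015.
\bibitem[Lyle et~al.(2019)]{lyle} C.~Lyle, P.~S. Castro and M.~G. Bellemare. A comparative analysis of expected and distributional reinforcement learning. \emph{AAAI}, 2019.
\bibitem[Maei et~al.(2009)]{maei09} H.~Maei, C.~Szepesv\'ari, S.~Bhatnagar, D.~Precup, D.~Silver and R.~Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. \emph{NIPS}, 2009.
\bibitem[Maei et~al.(2010)]{maei10} H.~Maei, C.~Szepesv\'ari, S.~Bhatnagar and R.~Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem[Melo et~al.(2008)]{melo} F.~Melo, S.~Meyn and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
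\bibitem[Milgrom and Segal(2002)]{milgrom} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 2002.
\bibitem[Pearlmutter(1994)]{pearlmutter} B.~Pearlmutter. Fast exact multiplication by the Hessian. \emph{Neural Comput.}, 1994.
\bibitem[Peng et~al.(2025)]{peng} Y.~Peng, K.~Jin, L.~Zhang and Z.~Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172, 2025.
\bibitem[Qu et~al.(2018)]{qu} C.~Qu, S.~Mannor and H.~Xu. Nonlinear distributional gradient temporal-difference learning. arXiv:1805.07732, 2018.
\bibitem[Rowland et~al.(2018)]{rowland} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos and Y.~W. Teh. An analysis of categorical distributional reinforcement learning. \emph{AISTATS}, 2018.
\bibitem[Sutton et~al.(2009)]{sutton} R.~Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
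\bibitem[van den Dries and Miller(1996)]{dries} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 1996.
\bibitem[Wang and Zou(2020)]{wang} Y.~Wang and S.~Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. \emph{UAI}, 2020.
\bibitem[Wilkie(1996)]{wilkie} A.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 1996.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

We reduce the iteration to a relay oscillator of a classical type \citep{andronov}. Constants in $O(\cdot)$ depend only on $m,\gamma,\eta$.

\paragraph{A shape that the correction turns into mean.}
Let $B$ be the matrix of a nonterminal transition with reward $0$. The vector $-B\e$ lists the cell averages of the indicator of $[0,\gamma]$. It is nonincreasing and, since $n\ge2$, not constant. As a step function it therefore jumps at an interior atom $z^*$.

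Let $B'$ be the matrix for the reward $r'=(1-\gamma)z^*$. The $j$th entry of $-B'^TB\e$ is $\gamma$ times the average of this step function over $r'+\gamma I_j$. Since $r'<z^*<r'+\gamma$, the first entry exceeds the last. Thus $\ip{B\e}{B'\zeta}\ne0$ for $\zeta=(1,0,\dots,0,-1)$.

Let $f^\circ$ be the uniform law on the atoms. Rescale $\zeta$ so that $\|\zeta\|\le1$, the laws $f^\circ\pm\zeta$ have positive masses, and
$$\mu:=-\eta\ip{B\e}{B'\zeta}>0.$$
Note that $\ip\e\zeta=\ip\e{B'\zeta}=0$.

\paragraph{The MDP.}
Put $\chi=1/50$ and let $\eps>0$ be small. State $o$ has one action. State $s$ has actions $i\in\{-1,0,1\}$. We denote the four pairs by $o$ and $i$, and sample them with $d(i)=\eps^{-2}d(o)$.
\begin{itemize}
\item From $o$, move to $o$ with reward $0$ with probability $\eps$, and to $s$ with reward $r'$ with probability $\eps$.
\item From $i$, move to $o$ with reward $0$ with probability $(1+i)\eps$.
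\end{itemize}
All other transitions are terminal. Choose their reward laws on the atoms so that the policy taking action $0$ has value distribution
$$F^\circ(o)=f^\circ,\qquad F^\circ(i)=f^\circ+i\zeta-|i|\gamma\mu\chi\eps^3\e.$$
This is possible because these laws have masses bounded away from zero, while the nonterminal transitions contribute mass $O(\eps)$. Their means satisfy the optimality equation, and action $0$ is uniquely optimal.

Introduce coordinates $X,Z_i$ by
$$F(o)=f^\circ+\eps X,\qquad F(i)=F^\circ(i)+(1+i)\eps^2BX+\eps^4Z_i.$$
Let $u\in\{-1,0,1\}$ be the greedy action. While $\|X\|\le3$ and $\|Z_i\|\le20$, the conditional means of $\delta$ in \eqref{eq:gq} are
\begin{equation}\label{eq:res}
\bar\delta(o)=\eps(uB'\zeta-X+\eps BX)+O(\eps^3),\qquad\bar\delta(i)=-\eps^4Z_i.
\end{equation}
The initial set is given by $\|X+B'\zeta\|<\eps^2$, $\|Z_i\|<1$ and $\|w(x)\|<\eps^4$.

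\paragraph{Removing the noise.}
Stop the iteration when $\|X\|>3$, some $\|Z_i\|>20$, or some $\|w(x)\|>1$. Consider three stopped martingales: the accumulated noise of $F$, that of $w$, and that of $w$ with $\beta_t$ replaced by $\alpha_t$. By Doob's inequality, with probability tending to one as $t_0\to\infty$, their norms never exceed $\eps^5$. Work on this event, with $t_0$ so large that $\alpha_0,\beta_0,\alpha_0/\beta_0\le\eps^5$.

After its martingale is subtracted, $w(x)$ is a convex combination of its initial value and of vectors within $\eps^5$ of past values of $\bar\delta(x)$. Hence $\|w(o)\|\le5\eps$ and $\|w(i)\|\le21\eps^4$. Next, multiply the recursion for $w(o)$ by the decreasing ratio $\alpha_t/\beta_t$ and sum by parts. This gives
$$\sum_{j<t}\alpha_jd(o)\big(\bar\delta_j(o)-w_j(o)\big)=O(\eps^5),$$
so $w(o)$ can be replaced by $\bar\delta(o)$ in the accumulated drift of $F(o)$.

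In the time $\tau=d(o)\sum_{j<t}\alpha_j$, the iterates are therefore within $O(\eps^5)$ of a piecewise linear curve with
\begin{align*}
\dot F(o)&=(I-\eta\eps B^T)\bar\delta(o)+O(\eps^3),\\
\dot F(i)&=\eps^{-2}\bar\delta(i)-\eta\eps1_{\{u=i\}}B'^Tw(o)+O(\eps^3).
\end{align*}
The corrections from the $w(i)$ are included in the first error term, and $u$ remains the action chosen by the actual iterate. By \eqref{eq:res}, the coordinates of this curve satisfy
\begin{align}
\dot X&=(I-\eta\eps B^T)(uB'\zeta-X)+\eps BX+O(\eps^2),\label{eq:X}\\
\eps^2\dot Z_i&=-Z_i-\eta1_{\{u=i\}}B'^Tw(o)/\eps-(1+i)B\dot X+O(\eps).\notag
\end{align}
For small $\eps$, the first equation gives $\|X\|\le2$ and $\|\dot X\|\le5$. The second then gives $\|Z_i\|\le16$. So the iteration is never stopped.

\paragraph{Oscillation.}
Put $y=\ip\e X/(\mu\eps)$ and $\xi=-\eta\ip{B\e}X/\mu-y$. Initially $y=O(\eps)$ and $\xi=-1+O(\eps)$. From \eqref{eq:X} and \eqref{eq:B},
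$$\dot\xi+\dot y=u-(\xi+y)+O(\eps),\qquad\dot y=u-(\xi+y)-(1-\eps\gamma)y+O(\eps).$$
Thus $\xi$ and $y$ are bounded uniformly in $\eps$, and
$$\dot\xi=y+O(\eps),\qquad\dot y=u-\xi-2y+O(\eps).$$
The means of the actual iterates are
$$Q(i)=\tfrac12+\gamma\mu\eps^3\big[(1+i)y-|i|\chi+O(\eps)\big].$$
For small $\eps$ it follows that $u\ge0$ when $y\ge-3\chi/4$, and $u=1$ when $y\ge2\chi$. The same holds with the signs of $u$ and $y$ reversed.

Suppose that $\xi\le-1/2$ at some time. Three phases follow.
\begin{enumerate}
\item While $y<-\chi/2$, we have $\dot\xi\le-\chi/4$. As $\xi$ is bounded, we reach $y\ge-\chi/2$ with $\xi\le-1/2$.
\item While $-3\chi/4\le y\le3\chi$ and $\xi\le-1/4$, we have $\dot y\ge1/4-6\chi-O(\eps)\ge1/8$. So $y\ge3\chi$ within time $28\chi$, during which $\xi$ grows by less than $1/4$.
\item Whenever $2\chi\le y\le3\chi$ and $\xi\le1/2$, we have $u=1$ and $\dot y\ge1/8$. So $y\ge3\chi$ and $\dot\xi\ge2\chi$ until $\xi=1/2$.
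\end{enumerate}
By symmetry, the curve then reaches $y\le-3\chi$ and $\xi=-1/2$, and the cycle repeats forever. When $y\ge3\chi$, action $1$ leads both other actions by at least $\gamma\mu\chi\eps^3$. When $y\le-3\chi$, action $-1$ does. \qed

\section{Proof of Proposition \ref{prop:zero} and Theorem \ref{thm:conv}}\label{app:conv}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
The function $L$ is locally Lipschitz in $\theta$, uniformly in $(v,\pi)$, and hence so is $J$. Since $L(\theta,0,\pi)=0$, we have $J\ge0$. By concavity, and since $0$ is interior to $\V$, $\max_vL(\theta,v,\pi)=0$ exactly when $\nabla_vL(\theta,0,\pi)=0$. This says that $\E_\pi\Delta_\theta=0$ and $\Pi_\theta\bar\delta_\theta^\pi=0$. Under the first equality, $\bar\delta^\pi_\theta=\T^\pi F_\theta-F_\theta$.
\end{proof}

Write $\Lambda_\theta(v)=\min_\pi L(\theta,v,\pi)$ and $\V^*(\theta)=\arg\max_\V\Lambda_\theta$. The saddle points form the product of $\V^*(\theta)$ with the convex set of minimizers of $\max_vL(\theta,v,\cdot)$. By continuity and compactness, $\D$ is bounded on $\Theta$, has nonempty compact convex values, and has a closed graph.

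The next lemma uses the saddle-point envelope argument of \citet{milgrom}.

\begin{lemma}\label{lem:chain}
Let $\vartheta$ be a Lipschitz curve in $\Theta$. For almost every $\tau$,
$$\tfrac{d}{d\tau}J(\vartheta(\tau))=g^T\dot\vartheta(\tau)\quad\text{for all }g\in\D(\vartheta(\tau))+N_\Theta(\vartheta(\tau)).$$
\end{lemma}

\begin{proof}
Consider interior times at which $\vartheta$, $J\circ\vartheta$ and all the functions $\max_bQ_\vartheta(s',b)$ are differentiable. Almost all times are of this kind. At such a time, normal vectors are orthogonal to $\dot\vartheta$, because the curve stays in $\Theta$ in both time directions. Each maximum has the same derivative as every greedy action value, because their difference attains its minimum there. Hence the derivative of $L(\vartheta,v,\pi)$ is $g(\vartheta,v,\pi,\sigma)^T\dot\vartheta$ for every greedy $\sigma$.

Suppose that at uncountably many such times, some saddle point $(v_\tau,\pi_\tau)$ gives a derivative different from that of $J\circ\vartheta$. Then one of the triples $(\tau,v_\tau,\pi_\tau)$, say $(\tau,v,\pi)$, is a limit of others $(\tau_j,v_j,\pi_j)$. With $\theta=\vartheta(\tau)$ and $\theta_j=\vartheta(\tau_j)$, the saddle inequalities give
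$$L(\theta_j,v,\pi_j)-L(\theta,v,\pi_j)\le J(\theta_j)-J(\theta)\le L(\theta_j,v_j,\pi)-L(\theta,v_j,\pi).$$
Divide by $\tau_j-\tau$. The function $L$ is a polynomial in $(v,\pi)$ whose coefficients are differentiable at $\tau$. Both outer quotients therefore tend to the derivative of $L(\vartheta,v,\pi)$, a contradiction. The identity extends to convex combinations.
\end{proof}

The proof of Theorem~\ref{thm:conv} follows the differential-inclusion method \citep{benaim,davis}. The usual two-time-scale argument is not enough here. Even when $v_t$ is optimal, the rule that it selects need not belong to a saddle point. Step~3 shows that the time average of these rules does so in the limit, by the no-regret argument of \citet{freund}.

\paragraph{Step 1: a regret inequality.}
Let $\pi_t$ and $\sigma_t$ be the rules by which Algorithm~\ref{alg} chooses $a$ and $b$. They are determined before $\omega_t$ is drawn, and $L(\theta_t,v_t,\pi_t)=\Lambda_{\theta_t}(v_t)$. The sampled gradients are $\nabla_vL(\theta_t,v_t,\pi_t)+\xi_t$ and $g_t+\xi_t'$, where $g_t=g(\theta_t,v_t,\pi_t,\sigma_t)$ and $\xi_t,\xi'_t$ are bounded martingale differences. The series $\sum\beta_t\xi_t$, $\sum\beta_t\xi_t^Tv_t$ and $\sum\alpha_t\xi_t'$ converge almost surely. Fix such an outcome.

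Fix $T$ and consider windows $[t,t')$ with $t\to\infty$ and $\sum_{i=t}^{t'-1}\beta_i\le T+1$. Such a window has $o(t)$ steps. On it, $\alpha_i/\beta_i$ is constant up to a factor $1+o(1)$, and $\theta_i$ moves by $o(1)$. Along any subsequence with $\theta_t\to\theta$, nonexpansiveness of $\Gamma_\V$ and concavity give, uniformly in $v\in\V$ and in $t'$,
\begin{equation}\label{eq:regret}
\tfrac12|v_{t'}-v|^2\le\tfrac12|v_t-v|^2+\sum_{i=t}^{t'-1}\beta_i\big[\Lambda_\theta(v_i)-L(\theta,v,\pi_i)\big]+o(1).
\end{equation}
If $v\in\V^*(\theta)$, each bracket is at most $\Lambda_\theta(v_i)-J(\theta)\le0$.

\paragraph{Step 2: tracking.}
Suppose that $(\theta_t,v_t)\to(\theta,v)$ along a subsequence. We claim that $v\in\V^*(\theta)$. Given $\eps>0$, choose $c>0$ such that $\Lambda_\theta\le J(\theta)-c$ at distance at least $\eps$ from $\V^*(\theta)$. Apply \eqref{eq:regret} to a window of $\beta$-length greater than $1+2\rho^2/c$ that ends at $t$. For large $t$, some $v_i$ in it must lie within $\eps$ of a point $v^\circ\in\V^*(\theta)$. Applying \eqref{eq:regret} from $i$ to $t$ gives $|v_t-v^\circ|\le\eps+o(1)$. This proves the claim.

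\paragraph{Step 3: averaging.}
Let $\bar g_t,\bar\pi_t,\bar\sigma_t$ be the $\alpha$-weighted averages over the shortest window from $t$ of $\beta$-length at least $T$. Take a subsequence along which $(\theta_t,v_t,\bar\pi_t,\bar\sigma_t)\to(\theta,v,\pi,\sigma)$. Then $\sigma$ is greedy at $\theta$, and $v\in\V^*(\theta)$ by Step~2. By \eqref{eq:regret}, $v_i\to v$ uniformly on the window. Since $g$ is affine in $(\pi,\sigma)$, we get $\bar g_t\to g(\theta,v,\pi,\sigma)$.

Now apply \eqref{eq:regret} with an arbitrary $v'\in\V$ and use $\Lambda_\theta\le J(\theta)$. The $\alpha$- and $\beta$-weighted averages have the same limit, so
$$\max_{v'\in\V}L(\theta,v',\pi)\le J(\theta)+2\rho^2/T.$$
The tuples $(\theta,v,\pi,\sigma)$ with these properties form a compact set. As $T\to\infty$, these sets decrease to the set of tuples with $(v,\pi)$ a saddle point and $\sigma$ greedy. Consequently, for every $\eps>0$ there is $T$ such that $(\theta_t,\bar g_t)$ is within $\eps$ of the graph of $\D$ for all large $t$.

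\paragraph{Step 4: limit curves.}
Write $\theta_{t+1}=\theta_t-\alpha_t(g_t+\xi'_t+n_t)$, where $n_t\in N_\Theta(\theta_{t+1})$ is bounded. Interpolate $\theta_t$ linearly in the time $\sum_{i<t}\alpha_i$, and call the result $\theta(\cdot)$. By Arzel\`a--Ascoli, every sequence of time shifts tending to infinity has a subsequence along which this curve and the integrals of $g_t$ and $n_t$ converge locally uniformly. The limit $\vartheta$ satisfies $\dot\vartheta=-g(\tau)-n(\tau)$ with bounded measurable $g,n$.

Cut an interval $[\tau,\tau+\kappa]$ into the windows of Step~3, whose $\alpha$-lengths tend to zero. It follows that the average of $g$ over this interval lies in the closed convex hull of the sets $\D(\theta')$ with $|\theta'-\vartheta(\tau)|=O(\kappa)$. Let $\kappa\to0$ at Lebesgue points. Since $\D$ has a closed graph and convex values, $g(\tau)\in\D(\vartheta(\tau))$ almost everywhere. The same argument gives $n(\tau)\in N_\Theta(\vartheta(\tau))$. Lemma~\ref{lem:chain} now yields
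\begin{equation}\label{eq:descent}
\tfrac d{d\tau}J(\vartheta)=-|\dot\vartheta|^2.
\end{equation}
In particular, if $J(\vartheta(\kappa))\ge J(\vartheta(0))$ for some $\kappa>0$, then $\vartheta$ is constant on $[0,\kappa]$ and $\vartheta(0)\in K$.

\paragraph{Step 5: conclusion.}
The set $K$ is definable, since it is given by a first-order formula in $F$, its derivatives and $\Theta$. Here the convex hull is expressed by Carath\'eodory's theorem. A definable set is a finite union of connected $C^1$ manifolds \citep{dries}. By Lemma~\ref{lem:chain} with $g=0$, $J$ is constant on each of them. So $J(K)$ is finite.

Suppose that $J(\theta(\tau))$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin J(K)$. There are arbitrarily late intervals on which it starts at $c$, stays at least $c$, and ends at $c'$. Their lengths are bounded below, since $J(\theta(\cdot))$ is Lipschitz. A limit curve started at their left ends has $J(\vartheta(0))=c$, and $\vartheta(0)\in K$ by \eqref{eq:descent}. This is a contradiction.

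Hence $J(\theta_t)$ converges. Then $J$ is constant along every limit curve, and so every limit point of $\theta_t$ lies in $K$. \qed

\section{Proof of Theorem \ref{thm:global}}\label{app:global}

In Theorems~\ref{thm:global} and~\ref{thm:softmax}, $E_\theta$ consists of all tables whose coordinates belong to one space of real functions on $\mathcal X$. Hence $\Pi_\theta$ commutes with $U\mapsto U^\perp$ and with $H$. The operator $A^\pi=\Pi_\theta(I-P^\pi)$ is invertible on $E_\theta$ for every $\pi$. This is assumed in case (ii), and otherwise follows from $\Pi_\theta=I$ and contraction.

Since $\V$ is large, all saddle points at $\theta$ share the same $Y=\Phi_\theta w$ and $\nu$, and they satisfy
\begin{equation}\label{eq:dual}
HY=\Pi_\theta\bar\delta^\pi_\theta,\qquad\nu=\lambda\E_\pi\Delta_\theta.
\end{equation}
The Hessian term in $g$ vanishes, because either $F_\theta$ is linear or $HY=\bar\delta_\theta^\pi$. Write $Y=y\e+Y^\perp$, with $y$ a real function on $\mathcal X$. By \eqref{eq:lift}, every $g\in\D(\theta)$ satisfies $g^Th=M(\Phi_\theta h)$ for all $h\in\R^k$, where
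\begin{equation}\label{eq:M}
M(U)=\ip{y\e}{(P^\sigma-I)U}_D+\ip{Y^\perp}{(P^\pi-I)U}_D+\nu\,\E\ip\e{U(s',b')-U(s',a')}.
\end{equation}
Here $\sigma$ is greedy, $\pi$ belongs to a saddle point, $b'\sim\sigma$ and $a'\sim\pi$. Convex combinations preserve this form, since \eqref{eq:M} is affine in $(\pi,\sigma)$.

\begin{lemma}\label{lem:crit}
If $M$ vanishes on $E_\theta$, then $J(\theta)=0$.
\end{lemma}

\begin{proof}
Let $E^\perp=\{U\in E_\theta:U=U^\perp\}$. By \eqref{eq:B}, $A^\pi$ maps $E^\perp$ into itself, and hence onto itself. For $U\in E^\perp$ the first and third terms of \eqref{eq:M} vanish, so $\ip{Y^\perp}{A^\pi U}_D=0$. Since $Y^\perp\in E^\perp$, we get $Y^\perp=0$.

By \eqref{eq:lift}, $\ip{Y(x)}{\delta_\theta(\omega,a)}$ is now independent of $a$. The rule $\pi$ minimizes $L(\theta,v,\cdot)$, so comparison with a greedy rule gives $\nu\E_\pi\Delta_\theta\le0$. By \eqref{eq:dual}, $\nu=0$.

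What remains is $M(U)=-\ip Y{A^\sigma U}_D$ on $E_\theta$. Thus $Y=0$, and $J(\theta)=L(\theta,v,\pi)=0$.
\end{proof}

Let $\theta=(W,u)\in K$ and $F=F_\theta$. In both cases of the theorem, $E_\theta=\{W'\psi_u\}$, where $W'$ ranges over all matrices. Criticality in $W$ gives a functional \eqref{eq:M} and a multiplier $\kappa\ge0$ such that
$$M(W'\psi_u)=-\kappa\operatorname{tr}(W^TW')\quad\text{for all }W',$$
with $\kappa=0$ unless $\|W\|_{\rm F}=R$. If $\kappa=0$, Lemma~\ref{lem:crit} applies.

Suppose that $\kappa>0$. Then $W$ is orthogonal to the kernel of $W'\mapsto W'\psi_u$. This map has constant rank on the compact set $\mathcal U$, so $\|F\|_D\ge cR$ for some $c>0$ independent of $u$ and $R$. Put $\bar\Delta(x)=\E_\pi[\Delta_\theta|x]$, so that $\bar\delta_\theta^\pi=\bar c+(P^\pi-I)F+\gamma\bar\Delta\e$. By \eqref{eq:dual}, \eqref{eq:M} and $\|\bar c\|_D\le1$,
$$0>M(F)=\ip Y{\bar\delta_\theta^\pi-\bar c}_D+\nu\E_\pi\Delta_\theta\ge\|Y\|_D^2+\nu^2-\|Y\|_D.$$
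Hence $\|Y\|_D<1$ and $\nu<1$, which gives $0\le\bar\Delta\le(\lambda d_{\min})^{-1}$. Since $A^\pi F=\Pi_\theta(\bar c+\gamma\bar\Delta\e)-HY$,
$$cR\le\|F\|_D\le\max_{\pi'}\|(A^{\pi'})^{-1}\|\,\big(1+(\lambda d_{\min})^{-1}+\lambda^{-2}\big).$$
The maximum is finite by compactness, and the right side does not depend on $u$, $R$ or $\rho$. So $\kappa>0$ is impossible for large $R$.

Thus $J=0$ on $K$. The remaining claims follow from Theorem~\ref{thm:conv}, Proposition~\ref{prop:zero} and the observation after Definition~\ref{def:sol}. \qed

\section{Proof of Theorem \ref{thm:softmax}}\label{app:softmax}

Put $\kappa=m\exp(-R)$ and $\iota=\sqrt\lambda+\kappa$. We may assume $\kappa\le1$, since each term in the claimed bound is at most one. Below, $C$ depends only on $\gamma$ and $d_{\min}$. By Theorem~\ref{thm:conv} it suffices to treat $\theta\in K$. Write $F=F_\theta$ and $Q=Q_\theta$.

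The softmax is a diffeomorphism onto the laws with positive masses. It maps the admissible logits onto the convex set $\mathcal C$ of laws whose masses have ratios at most $\exp(R)$. Criticality therefore gives a functional \eqref{eq:M} with
\begin{equation}\label{eq:kkt}
M(\hat F-F)\ge0\quad\text{for every table $\hat F$ with values in }\mathcal C.
\end{equation}
If $f$ is any probability law on the atoms and $f^\circ$ is uniform, then $(1-\kappa)f+\kappa f^\circ\in\mathcal C$.

\paragraph{The gap.}
Put $S=(\T^\pi F-F)^\perp$, so that $\|S\|_D\le1$. By \eqref{eq:dual} and \eqref{eq:lift}, $y$ is the Bellman optimality residual of $Q$, and $Y^\perp=\lambda^2S$. The rule $\pi$ minimizes
$$\tfrac12\|y\|_D^2+\tfrac12\lambda^2\|(\T^\pi F-F)^\perp\|_D^2+\tfrac12\lambda(\E_\pi\Delta_\theta)^2.$$
Comparison with a greedy rule gives $\E_\pi\Delta_\theta\le\sqrt\lambda$, and so $\nu\le\lambda^{3/2}$.

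\paragraph{The means.}
Take $\hat F=(1-\kappa)F^\sigma+\kappa f^\circ$ in \eqref{eq:kkt}. The mean component of $(P^\sigma-I)(F^\sigma-F)=F-\T^\sigma F$ is $-y$. Hence
$$0\le-\|y\|_D^2+C\kappa\|y\|_D+C\lambda^{3/2},$$
which gives $\|y\|_D\le C\iota$. The Bellman residual of $Q$ for the rule $\pi$ is $y-\gamma\E_\pi[\Delta_\theta|x]$, and this is also $O(\iota)$. By contraction,
$$\|Q-Q^*\|_\infty+\|Q-Q^\pi\|_\infty\le C\iota.$$

\paragraph{The shapes.}
Fix $x$. The law $\tilde f=(1-\kappa)F^\pi(x)+\kappa f^\circ\in\mathcal C$ has a mean $\tilde q$ within $C\iota$ of $Q(x)$. Suppose that $\tilde q<Q(x)$. Let $f^+\in\mathcal C$ have the largest mean $q^+$, so that $q^+\ge\max\{Q(x),1-\kappa\}$. Mix $f^+$ into $\tilde f$ with weight $t=(Q(x)-\tilde q)/(q^+-\tilde q)$. The result $\hat F(x)$ lies in $\mathcal C$ and has mean $Q(x)$. Since cumulative values lie in $[0,1]$,
$$\|\hat F(x)-\tilde f\|^2\le\frac tn\sum_j|f^+_j-\tilde f_j|\le t\big[(1-q^+)+(1-\tilde q)\big]\le Q(x)-\tilde q+2\kappa.$$
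The case $\tilde q>Q(x)$ is symmetric, and in the case of equality we keep $\tilde f$.

We obtain an admissible table $\hat F$ with the same means as $F$ and with $\max_x\|\hat F(x)-F^\pi(x)\|\le C\sqrt\iota$. For $U=\hat F-F$, only the middle term of \eqref{eq:M} remains. So \eqref{eq:kkt} gives
$$0\le\ip S{(P^\pi-I)(\hat F-F)}_D=\ip S{\T^\pi\hat F-\hat F}_D-\|S\|_D^2.$$
Hence $\|S\|_D\le\|\T^\pi\hat F-\hat F\|_D\le C\sqrt\iota$. The mean component of $\T^\pi F-F$ is $O(\iota)$, so contraction yields $\max_x\|F(x)-F^\pi(x)\|^2\le C\iota$. \qed

\end{document}
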